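\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\kl}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\Hphi}{H_{\max}(\phi_\eps^\nu)}
\newcommand{\Hpsi}{H_{\max}(\psi_\eps^\nu)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of stability for entropic Brenier maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
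Divol, Niles-Weed, and Pooladian proved that the entropic Brenier map is a Lipschitz function of the target measure, with a constant determined by the Hessians of one pair of entropic potentials. We prove their theorem, with the same hypotheses and the same constant, from one exponential moment bound and two applications of Jensen's inequality. The proof needs no transport inequality, no upper bound on a relative entropy, and no stability estimate for the backward maps. A Gaussian example shows that the factor $2$ in the constant cannot be lowered.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\cP_2$ denote the probability measures on $\R^d$ with finite second moment, and let $\Gamma(\mu,\nu)$ denote the couplings of $\mu$ and $\nu$. Optimal transport equips $\cP_2$ with the \emph{$2$-Wasserstein distance},
\begin{equation}\label{eq:w2}
  W_2^2(\mu,\nu)\defeq\min_{\tau\in\Gamma(\mu,\nu)}\iint\|y-z\|^2\dd\tau(y,z)\,.
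\end{equation}
If a source measure $\rho\in\cP_2$ has a density, then its optimal coupling with a target $\mu$ is induced by a map $T_0^\mu$, the \emph{Brenier map} \citep{Bre91}. How far does this map move in $L^2(\rho)$ when the target moves in $W_2$? In general the dependence is not Lipschitz, even for compactly supported measures \citep{Gig11}.

The answer is different for the \emph{entropic Brenier map} $T_\eps^\mu$, the conditional mean of the coupling obtained when an entropy penalty of strength $\eps>0$ is added to the transport cost \citep{Cut13,PNW21}. For compactly supported measures, \citet{CCL24} showed that $\mu\mapsto T_\eps^\mu$ is Lipschitz, with a constant exponential in $1/\eps$. \citet{DNP25} then found the right order. Their main theorem says that
\begin{equation}\label{eq:intro}
  \|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le\bigl(1+2\sqrt{ab}\,\bigr)W_2(\mu,\nu)\,,
\end{equation}
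where $a$ and $b$ are the Lipschitz constants of the forward and backward entropic maps between $\rho$ and $\nu$. For measures in a ball of radius $R$, the constant is at most $1+2R^2/\eps$.

Their proof, the only one we know of in this generality, is organized around a relative entropy. A transport inequality for tilt-stable measures bounds the difference of the forward maps by this entropy. A symmetrization bounds the entropy by the difference of the backward maps. The transport inequality then bounds that difference by the entropy again, and the resulting inequality is solved for the entropy.

\subsection*{Contributions}
We give a direct proof of \eqref{eq:intro}, in which neither the entropy nor the difference of the backward maps has to be estimated.

As in \citet{DNP25}, we lift the two entropic couplings to measures $P$ and $Q$ with the same marginals. Then $\mathrm{d}P=e^{f-w}\dd Q$, where $f$ records the displacement of the target and $w$ has the same mean under $P$ and $Q$. For any test function $g$, Jensen's inequality, used once under each measure, gives
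\[
  \E_P\,g+\E_Q f\le\log\E_Q\,e^{f+g}\,.
\]
The right side no longer involves the entropic problem for $\mu$. For the test function that measures $T_\eps^\mu-T_\eps^\nu$, Taylor's formula shows that it is nonpositive, and \eqref{eq:intro} follows. The complete argument is in Section~\ref{sec:proof}.

The factor $2$ in \eqref{eq:intro} comes from the inequality $2e^{f+g}\le e^{2f}+e^{2g}$. This step looks wasteful, but Remark~\ref{rmk:tight} shows that the factor is optimal.

\section{Background on optimal transport}\label{sec:background}
\subsection{Entropic optimal transport}
Fix $\eps>0$ and $\rho,\nu\in\cP_2$. The \emph{optimal entropic coupling} $\pi_\eps^\nu$ is the minimizer of
\[
  \iint\tfrac12\|x-z\|^2\dd\pi(x,z)+\eps\,\kl{\pi}{\rho\otimes\nu}
\]
over $\pi\in\Gamma(\rho,\nu)$, where $\mathrm{KL}$ is the relative entropy. The only result on this problem that we use is the classical description of its solution (\citealp{Csi75}; see \citealp[Theorem 4.2]{Nut21}). The minimizer exists and is unique, and its density with respect to $\rho\otimes\nu$ is
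\begin{equation}\label{eq:density}
  \gamma_\eps^\nu(x,z)=e^{(\langle x,z\rangle-\phi_\eps^\nu(x)-\psi_\eps^\nu(z))/\eps}\,,
  \qquad \phi_\eps^\nu\in L^1(\rho)\,,\quad\psi_\eps^\nu\in L^1(\nu)\,.
\end{equation}
Conversely, a coupling with a density of this form is the minimizer.

The functions $\phi_\eps^\nu$ and $\psi_\eps^\nu$ are the \emph{entropic Brenier potentials}. The marginal constraints say that $\gamma_\eps^\nu$ integrates to one in each variable, that is,
\begin{equation}\label{eq:system}
\begin{split}
  \phi_\eps^\nu(x)&=\eps\log\int e^{(\langle x,z\rangle-\psi_\eps^\nu(z))/\eps}\dd\nu(z)\,,\\
  \psi_\eps^\nu(z)&=\eps\log\int e^{(\langle x,z\rangle-\phi_\eps^\nu(x))/\eps}\dd\rho(x)\,.
\end{split}
\end{equation}
As usual, we take the versions of the potentials, with values in $\R\cup\{+\infty\}$, for which \eqref{eq:system} holds at every point of $\R^d$. The \emph{forward} and \emph{backward entropic Brenier maps} are the conditional means
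\begin{equation}\label{eq:maps}
  T_\eps^\nu(x)\defeq\int z\,\gamma_\eps^\nu(x,z)\dd\nu(z)\,,\qquad
  S_\eps^\nu(z)\defeq\int x\,\gamma_\eps^\nu(x,z)\dd\rho(x)\,.
\end{equation}
Since $\rho,\nu\in\cP_2$, they belong to $L^2(\rho)$ and $L^2(\nu)$ respectively. A superscript $\mu$ denotes the same objects for the pair $(\rho,\mu)$.

By \eqref{eq:system}, each potential is a rescaled log-Laplace transform. If the potentials are finite everywhere, they are therefore smooth, with $\nabla\phi_\eps^\nu=T_\eps^\nu$ and $\nabla\psi_\eps^\nu=S_\eps^\nu$. Moreover, $\eps\nabla^2\phi_\eps^\nu(x)$ and $\eps\nabla^2\psi_\eps^\nu(z)$ are the covariance matrices of the conditional laws $\gamma_\eps^\nu(x,\cdot)\,\nu$ and $\gamma_\eps^\nu(\cdot,z)\,\rho$. In the notation of \citet{DNP25}, set
\[
  H_{\max}(\phi)\defeq\eps\sup_{u\in\R^d}\|\nabla^2\phi(u)\|_{\mathrm{op}}
\]
for a potential $\phi$ that is finite everywhere, and $H_{\max}(\phi)\defeq+\infty$ otherwise.

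\subsubsection*{Related work on stability}
\paragraph{Fixed regularization.} \citet{EN22} obtained H\"older stability of entropic couplings by gluing them to optimal couplings of the marginals. This construction is used by \citet{DNP25}, and again here. \citet{CCGT24} bound the relative entropy between two entropic couplings by $\kl{\mu}{\nu}$ plus a multiple of $W_2^2(\mu,\nu)$, assuming semiconcavity of only one potential. \citet{GT25} use stochastic calculus along Schr\"odinger bridges to prove stability of the gradients and Hessians of the potentials. For bounded supports they recover the order $R^2/\eps$, assuming that the measures have densities with finite entropy and that $\mu\ll\nu$.

\paragraph{Vanishing regularization.} For $\eps=0$, \citet{MBNW24} proved the analogue of \eqref{eq:intro} when one Brenier potential is smooth and strongly convex. Under a similar hypothesis, \citet{KW26} compare the Brenier map with the entropic map between two perturbed marginals. Without such regularity, \citet{DM23} obtained the H\"older exponent $1/6$ for bounded targets. The optimal exponent is $1/3$, both for uniform sources on convex bodies \citep{OAI26} and for log-concave sources \citep{WW26}.

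\section{Main results}\label{sec:main}
We state the theorem and its consequences first, and then give the proof.

\begin{theorem}[{\citealp[Theorem 3.1]{DNP25}}]\label{thm:main}
For every $\eps>0$ and all $\rho,\mu,\nu\in\cP_2$,
\[
  \|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le\Bigl(1+\frac{2\sqrt{\Hphi\Hpsi}}{\eps}\Bigr)W_2(\mu,\nu)\,.
\]
\end{theorem}

As in the original statement, the bound is vacuous if either value of $H_{\max}$ is infinite.\footnote{It remains true if $0\cdot\infty$ is read as $0$. When one value of $H_{\max}$ vanishes, $\rho$ or $\nu$ is a point mass, and Jensen's inequality gives the bound with constant $1$.} The following special cases are Corollaries 3.3 and 3.5 of \citet{DNP25}.

\begin{corollary}[Bounded supports and smooth maps]\label{cor:cases}
Let $\rho,\mu,\nu\in\cP_2$. The inequality $\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le C\,W_2(\mu,\nu)$ holds with
\begin{enumerate}
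\item $C=1+2R^2/\eps$, if $\rho$ and $\nu$ are supported in $B(0;R)$;
\item $C=1+2\sqrt{\Lambda R^2/\eps}$, if $\rho$ is supported in $B(0;R)$ and $T_\eps^\nu$ is $\Lambda$-Lipschitz on $\R^d$;
\item $C=1+2\sqrt{\Lambda/\lambda}$, if $T_\eps^\nu$ is $\Lambda$-Lipschitz and $S_\eps^\nu$ is $1/\lambda$-Lipschitz on $\R^d$.
\end{enumerate}
\end{corollary}
\begin{proof}
A probability measure on $B(0;R)$ has covariance at most $R^2I$, and a potential with $L$-Lipschitz gradient has $H_{\max}\le\eps L$.
\end{proof}

\begin{remark}[Tightness of the constants]\label{rmk:tight}
\citet[Remark 3.4]{DNP25} showed that the order $R^2/\eps$ is attained. In fact, neither numerical constant in Theorem~\ref{thm:main} can be lowered. Write $\kappa\defeq\eps^{-1}\sqrt{\Hphi\Hpsi}$, and suppose that the theorem holds in $\R^2$ with $c_0+c_1\kappa$ in place of $1+2\kappa$, for some $c_0,c_1\ge0$. Point masses have $\kappa=0$ and force $c_0\ge1$. We claim that $c_1\ge2$, however large $c_0$ is.

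We use a degenerate case of the explicit Gaussian solution \citep[see][]{JMPC20}. For $v\in\R^2$ with $v_1\ne0$, let $p_v$ be the law of $Gv$, where $G\sim N(0,1)$, and take $\rho=p_{e_1}$. Let $r_v\in(-1,1)$ solve $r_v/(1-r_v^2)=v_1/\eps$, and let $(G,G')$ be a Gaussian pair with standard marginals and correlation $r_v$. The density of this pair with respect to $N(0,1)^{\otimes2}$ at $(s,t)$ is $e^{\langle se_1,tv\rangle/\eps}$ times a Gaussian function of $s$ and a Gaussian function of $t$. By \eqref{eq:density}, the law of $(Ge_1,G'v)$ is the optimal entropic coupling of $\rho$ and $p_v$. In the coordinates $s$ and $t$, its conditional laws at all points of $\R^2$ are Gaussian with variance $1-r_v^2$. Hence, for $\nu=p_v$,
\[
  T_\eps^\nu(se_1)=s\,r_vv\,,\qquad \kappa=(1-r_v^2)\|v\|/\eps=r_v\|v\|/v_1\,.
\]
Now take $v=(1,M)$, and $\mu=p_u$ with $u=(-\sqrt\eps,M)$. As $\eps\to0$, we have $r_v\to1$ and $r_u\to-1$, so that
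\[
  \|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}=\|r_uu-r_vv\|\to\sqrt{1+4M^2}\,,\qquad\kappa\to\sqrt{1+M^2}\,,
\]
while $W_2(\mu,\nu)\le\|u-v\|\to1$. Thus $\sqrt{1+4M^2}\le c_0+c_1\sqrt{1+M^2}$ for every $M$, and $M\to\infty$ gives the claim.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Write $\phi,\psi,T,S$ for $\phi_\eps^\nu,\psi_\eps^\nu,T_\eps^\nu,S_\eps^\nu$, and $W$ for $W_2(\mu,\nu)$. We may assume that $a\defeq H_{\max}(\phi)/\eps$ and $b\defeq H_{\max}(\psi)/\eps$ are finite. Let $\tau$ be optimal in \eqref{eq:w2}, and define two laws for a triple $(X,Y,Z)$ by
\[
  \mathrm{d}P\defeq\gamma_\eps^\mu(x,y)\dd\rho(x)\dd\tau(y,z)\,,\qquad
  \mathrm{d}Q\defeq\gamma_\eps^\nu(x,z)\dd\rho(x)\dd\tau(y,z)\,.
\]
Each density integrates to one in each of its variables, so $X\sim\rho$ and $(Y,Z)\sim\tau$ under both laws. Given a vector field $h\in L^2(\rho)$, set
\[
  f\defeq\frac{\langle y-z,\,x-S(z)\rangle-b\|y-z\|^2}{\eps}\,,\qquad
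  g\defeq\frac{\langle h(x),\,z-T(x)\rangle-a\|h(x)\|^2}{\eps}\,.
\]
All the vectors here are square integrable, so $f$ and $g$ are integrable under both laws.

\paragraph{Step 1: An exponential moment.}
By \eqref{eq:system} and Taylor's formula, for all $x,z,u\in\R^d$,
\begin{align*}
  \int e^{2\langle u,z\rangle/\eps}\,\gamma_\eps^\nu(x,z)\dd\nu(z)
  &=e^{(\phi(x+2u)-\phi(x))/\eps}\le e^{2(\langle u,T(x)\rangle+a\|u\|^2)/\eps}\,,\\
  \int e^{2\langle u,x\rangle/\eps}\,\gamma_\eps^\nu(x,z)\dd\rho(x)
  &=e^{(\psi(z+2u)-\psi(z))/\eps}\le e^{2(\langle u,S(z)\rangle+b\|u\|^2)/\eps}\,.
\end{align*}
With $u=h(x)$, the first line says that $\E_Q[e^{2g}\mid X]\le1$. With $u=y-z$, the second says that $\E_Q[e^{2f}\mid Y,Z]\le1$. Since $2e^{f+g}\le e^{2f}+e^{2g}$, we obtain $\E_Q\,e^{f+g}\le1$.

\paragraph{Step 2: Jensen's inequality.}
By \eqref{eq:density}, we have $\mathrm{d}P=e^{f-w}\dd Q$, where
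\[
  \eps w\defeq\bigl[\phi_\eps^\mu(x)-\phi(x)\bigr]
  +\bigl[\psi_\eps^\mu(y)-\psi(z)-\langle y-z,S(z)\rangle-b\|y-z\|^2\bigr]\,.
\]
The first bracket is in $L^1(\rho)$ and the second is in $L^1(\tau)$, so $\E_P\,w=\E_Q\,w$. Jensen's inequality gives
\begin{align}
  \E_P[g+w]&\le\log\E_P\,e^{g+w}=\log\E_Q\,e^{f+g}\le0\,,\label{eq:jensenP}\\
  \E_Q[f-w]&\le\log\E_Q\,e^{f-w}=0\,.\label{eq:jensenQ}
\end{align}
Adding these yields $\E_P\,g+\E_Qf\le0$. By \eqref{eq:maps}, $\E_Q[X\mid Y,Z]=S(Z)$, and so $\eps\,\E_Qf=-bW^2$. Therefore
\begin{equation}\label{eq:key}
  \E_P\langle h(X),Z-T(X)\rangle\le a\|h\|_{L^2(\rho)}^2+bW^2\,.
\end{equation}

\paragraph{Step 3: The choice of $h$.}
We may assume that $D\defeq\|T_\eps^\mu-T\|_{L^2(\rho)}$ is positive. For $t>0$, take $h=t(T_\eps^\mu-T)/D$, which has norm $t$. Since $\E_P[Y\mid X]=T_\eps^\mu(X)$, the Cauchy--Schwarz inequality and \eqref{eq:key} give
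\[
  tD=\E_P\langle h(X),Y-Z\rangle+\E_P\langle h(X),Z-T(X)\rangle\le tW+at^2+bW^2\,.
\]
Hence $D\le W+\inf_{t>0}(at+bW^2/t)=(1+2\sqrt{ab}\,)W$. \qed

\begin{remark}[Comparison with the original proof]\label{rmk:compare}
Several ingredients above come from \citet{DNP25}: the measures $P$ and $Q$, the cancellation of the potentials, the formula for the conditional Laplace transform, and the exchange of $Y$ for $Z$ at the price of $W$. Inequality \eqref{eq:jensenQ} is their observation that $\kl{Q}{P}\ge0$. The change of measure in \eqref{eq:jensenP} is the classical device behind the variational formula of \citet{DV75} and the dual form of transport inequalities \citep{BG99}.

The new step is to put the perturbation $f$ and the test function $g$ in the same exponent. The original proof treats the two separately and connects them through $\kl{P}{Q}$, which must then be bounded. It uses tilt stability (their Lemma 2.2 and Corollary 2.3), two applications of a transport inequality \citep[Lemma 3.21]{BBD24}, a kernel built by disintegrating $\tau$, a data-processing inequality for that kernel, and two opposite estimates between $\kl{P}{Q}$ and $S_\eps^\mu-S_\eps^\nu$ (their Propositions 3.7 and 3.8). Steps 1 and 2 replace all of this, and the map $S_\eps^\mu$ never appears.
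\end{remark}

\section{Conclusion}
The stability theorem for entropic Brenier maps follows from the form \eqref{eq:density} of the optimal density, together with Taylor's formula and Jensen's inequality. The argument applies directly to measures with finite second moments, without approximation, and neither of the numerical constants it produces can be lowered in general. Our example for the factor $2$ has unbounded support, so it does not determine the best constant in front of $R^2/\eps$ in Corollary~\ref{cor:cases}.

\begin{thebibliography}{99}

\bibitem[Bauerschmidt et~al.(2024)]{BBD24}
R.~Bauerschmidt, T.~Bodineau, and B.~Dagallier.
Stochastic dynamics and the Polchinski equation: an introduction.
\emph{Probability Surveys}, 21:200--290, 2024.

\bibitem[Bobkov and G\"otze(1999)]{BG99}
S.~G. Bobkov and F.~G\"otze.
Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
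\emph{Journal of Functional Analysis}, 163:1--28, 1999.

\bibitem[Brenier(1991)]{Bre91}
Y.~Brenier.
Polar factorization and monotone rearrangement of vector-valued functions.
\emph{Communications on Pure and Applied Mathematics}, 44:375--417, 1991.

\bibitem[Carlier et~al.(2024)]{CCL24}
G.~Carlier, L.~Chizat, and M.~Laborde.
Displacement smoothness of entropic optimal transport.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 30, 2024. arXiv:2210.00225.

\bibitem[Chiarini et~al.(2024)]{CCGT24}
A.~Chiarini, G.~Conforti, G.~Greco, and L.~Tamanini.
A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm.
arXiv:2412.09235, 2024.

\bibitem[Csisz\'ar(1975)]{Csi75}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Cuturi(2013)]{Cut13}
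M.~Cuturi.
Sinkhorn distances: lightspeed computation of optimal transport.
\emph{Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem[Delalande and M\'erigot(2023)]{DM23}
A.~Delalande and Q.~M\'erigot.
Quantitative stability of optimal transport maps under variations of the target measure.
\emph{Duke Mathematical Journal}, 172, 2023. arXiv:2103.05934.

\bibitem[Divol et~al.(2025)]{DNP25}
V.~Divol, J.~Niles-Weed, and A.-A. Pooladian.
Tight stability bounds for entropic Brenier maps.
\emph{International Mathematics Research Notices}, 2025(7):rnaf078, 2025.
Statement numbers refer to arXiv:2404.02855 (April 2024).

\bibitem[Donsker and Varadhan(1975)]{DV75}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Eckstein and Nutz(2022)]{EN22}
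S.~Eckstein and M.~Nutz.
Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm.
\emph{SIAM Journal on Mathematical Analysis}, 54, 2022. arXiv:2110.06798.

\bibitem[Gigli(2011)]{Gig11}
N.~Gigli.
On H\"older continuity-in-time of the optimal transport map towards measures along a curve.
\emph{Proceedings of the Edinburgh Mathematical Society}, 54:401--409, 2011.

\bibitem[Greco and Tamanini(2025)]{GT25}
G.~Greco and L.~Tamanini.
Hessian stability and convergence rates for entropic and Sinkhorn potentials via semiconcavity.
arXiv:2504.11133, 2025.

\bibitem[Janati et~al.(2020)]{JMPC20}
H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi.
Entropic optimal transport between unbalanced Gaussian measures has a closed form.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Kato and Wang(2026)]{KW26}
K.~Kato and B.~Wang.
Stability of entropic maps with statistical applications.
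arXiv:2612.46993, 2026.

\bibitem[Manole et~al.(2024)]{MBNW24}
T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman.
Plugin estimation of smooth optimal transport maps.
\emph{Annals of Statistics}, 52, 2024.

\bibitem[Nutz(2021)]{Nut21}
M.~Nutz.
\emph{Introduction to Entropic Optimal Transport}.
Lecture notes, Columbia University, 2021.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI.
Sharp one-third stability of Brenier maps.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Pooladian and Niles-Weed(2021)]{PNW21}
A.-A. Pooladian and J.~Niles-Weed.
Entropic estimation of optimal transport maps.
arXiv:2109.12004, 2021.

\bibitem[Wang and Wang(2026)]{WW26}
S.~Wang and X.~Wang.
One-third H\"older stability of optimal transport maps from log-concave sources.
arXiv:2611.05534, 2026.

\end{thebibliography}

\end{document}
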